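\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stat}{\mathrm{Stat}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Second-Order Stationarity from Inexact Derivatives:\\ NP-Hardness and Accuracy Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of finding an $(\eps,\sqrt\eps)$-second-order stationary point from routines for inexact derivatives. Running time is measured in $\log(1/\eps)$ and the size of the routines. The objective has Lipschitz gradient and Hessian, and its gradient points outward outside the unit ball. With exact values and derivatives, the task belongs to PLS. We show that without function values it is NP-hard under Turing reductions, already in dimension two and with exact Hessians, when the gradient error is any fixed multiple of $\eps$. Under randomized reductions, hardness persists for gradient errors $\eps^p$ with any $p<2$, even if values with error $\eps^r$, $r<3/2$, are supplied. Both exponents are sharp unless the polynomial hierarchy collapses: with small enough constants, the task reduces to TFNP for $p=2$ and, in fixed dimension, to PLS for $r=3/2$. In fixed dimension we extend this to a dichotomy for objectives with $q\ge2$ Lipschitz derivatives and any set of admissible Morse indices containing zero. The critical exponents become $q/(q-1)$ and $(q+1)/q$. For $p\ge 1$ and $r$ below them, the task reduces to TFNP if every even index is admissible and the error constant is small, and it is NP-hard under randomized reductions if some even index is excluded.
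\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the computational complexity of the smooth unconstrained problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x)
\end{equation}
when derivatives are inexact and function values are unavailable or inexact. We normalize the Lipschitz constants of $\nabla f$ and $\nabla^2f$ to one, and write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. We call $x$ a first-order stationary point (FOSP) if $\|\nabla f(x)\|\le\eps$, and a second-order stationary point (SOSP) if also $\nabla^2f(x)\succeq-\sqrt\eps I_n$. More generally, $x$ has \emph{approximate Morse index} $k$ if the eigenvalues $\lambda_i$ of $\nabla^2f(x)$ satisfy
\[
\#\{i:\lambda_i<-\sqrt\eps\}\le k\le\#\{i:\lambda_i\le\sqrt\eps\}.
\]
A point may have several approximate indices. An SOSP is an FOSP of approximate index zero.

Objective-function-free (OFF) methods rest on the premise that function values can be dropped, and derivatives approximated, at no real cost. Zhu~\cite{Zhu} gives an OFF Newton-type method that finds an SOSP in $\mathcal O(\eps^{-3/2})$ iterations from gradients with error $\mathcal O(\eps)$ and Hessians with error $\mathcal O(\sqrt\eps)$. This is the order known to be optimal in high dimension with exact information~\cite{CDHS}, so such iteration bounds show no loss. We ask whether the problem itself has become harder, and how accurate the derivatives must be to prevent this. We use the standard model for such questions. The input consists of $\eps$, written in binary, and the routines that supply the information about $f$.

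Related OFF guarantees appear in~\cite{GJT,YXRWM,LW}. Inexact function values are treated in~\cite{BGMT,JLGJ}, where the accuracy scale $\eps^{3/2}$ already occurs, and query bounds without values in low dimension are proved in~\cite{CBS,ZSS}. In the computational model, stationarity has been placed in subclasses of TFNP, the class of search problems that always have a polynomial-time verifiable solution. Such problems are not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$~\cite{MP}. With values and derivatives, finding an FOSP is CLS-complete on a box~\cite{FGHS} and PLS-complete for bounded functions on $\R^n$~\cite{HZ}. Finding an SOSP is also PLS-complete~\cite{KPK,KPP}. Here PLS is the class of local search problems with a computable merit function. The closest work is that of Kontogiannis, Panageas, Papadimitriou, Pollatos and Yan~\cite{KPPPY}. They show that with an exact gradient circuit and no values, the first-order problem on the square becomes PPAD-complete, which still lies within TFNP. The NP-hardness results for critical points and local minima in~\cite{MK,AZ,AH} concern polynomials in a growing number of variables.

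We show that under the accuracy conditions of~\cite{Zhu}, finding an SOSP is NP-hard for functions of two variables. This holds even when the Hessian is exact and the gradient points outward outside the unit ball, so that a minimizer is known to lie inside. We then locate the accuracy at which the hardness disappears. For objectives with this outward condition and $q\ge2$ Lipschitz derivatives, set
\begin{equation}\label{eq:crit}
r_*=\frac{q+1}{q},\qquad p_*=\frac{q}{q-1}.
\end{equation}
In fixed dimension, the problem reduces to TFNP if the value error is a small multiple of $\eps^{r_*}$ or the gradient error is a small multiple of $\eps^{p_*}$. If both exponents are smaller, it is NP-hard under randomized reductions for every $n\ge2$. For $q=2$, gradients thus need accuracy $\eps^2$ to exclude NP-hardness, while values need only $\eps^{3/2}$.

Two further results describe the hard regime. First, the curvature conditions that escape hardness are determined by parity. Finding an FOSP of even approximate index reduces to TFNP, whereas excluding any one positive even index makes the task NP-hard. Second, hardness does not require errors near stationary points. It persists when both derivatives are exact wherever $\|\nabla f\|$ is below a fixed constant. Table~\ref{tab:summary} collects the results.

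\begin{table}[ht]
\centering\small
\caption{Main results under Assumptions~\ref{as:f} and~\ref{as:err}. Value and gradient errors are $\theta\eps^r$ and $\theta\eps^p$, with $p\ge1$, and $I\ni0$ is the set of admissible indices. Upper bounds need $\theta$ small, and hardness holds for every $\theta>0$. The dimension is fixed except in Theorem~\ref{th:free}.}\label{tab:summary}
\begin{tabular}{c|c|c|c|c}\hline\hline
Values & Gradients & Indices & Complexity & Result\\\hline
$r\ge r_*$ & not used & any $I$ & PLS & Th.~\ref{th:upper}(a)\\
not used & $p\ge p_*$ & any $I$ & TFNP & Th.~\ref{th:upper}(b)\\
not used & $p\ge2$, any $n$ & any $I$ & TFNP & Th.~\ref{th:free}\\
not used & $p\ge1$ & all even indices in $I$ & TFNP & Th.~\ref{th:upper}(c)\\\hline
none or $r<r_*$ & $p=1$ & an even index not in $I$ & NP-hard (Turing) & Th.~\ref{th:hard}\\
none or $r<r_*$ & $p<p_*$ & an even index not in $I$ & NP-hard (randomized) & Th.~\ref{th:hard}\\
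none or $r<r_*$ & $p<p_*$, relative & $n\ge2$, $2\notin I$ & NP-hard (randomized) & Th.~\ref{th:rel}\\\hline\hline
\end{tabular}
\end{table}

\noindent\textbf{Organization.}
Section~\ref{sec:upper} defines the problem and proves the upper bounds. Section~\ref{sec:hard} proves the hardness results and deduces the dichotomy. Section~\ref{sec:con} concludes.

\section{Reductions to total search problems}\label{sec:upper}

Fix integers $n\ge1$ and $q\ge2$, a set $I\subseteq\{0,\dots,n\}$ containing $0$, and constants $r\ge0$, $p\ge1$ and $\theta\in(0,1]$. An instance consists of a power $\eps\le1$ of $1/4$ and routines $F$, $g$ and $Q$. On a rational point, these return a rational number, vector and symmetric matrix. As in~\cite{HZ}, routines are Turing machines with an enforced time bound, here a fixed polynomial of sufficiently large degree in the sizes of the instance and the point. In the OFF setting $F$ is absent. An instance is \emph{valid} if the following assumptions hold for some $f$, which we regard as part of the instance although it is not given.

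\begin{assumption}\label{as:f}
The derivatives $\nabla f,\dots,\nabla^qf$ exist and are $1$-Lipschitz on $\R^n$. Moreover, $\ip{\nabla f(x)}{x}\ge\eps\|x\|$ whenever $\|x\|\ge1$.
\end{assumption}

\begin{assumption}\label{as:err}
At every rational point $x$,
\[
|F(x)-f(x)|\le\theta\eps^r,\qquad\|g(x)-\nabla f(x)\|\le\theta\eps^p,\qquad\|Q(x)-\nabla^2f(x)\|\le\theta\sqrt\eps .
\]
\end{assumption}

The problem $\Stat(I)$ asks, for a valid instance, for a rational FOSP of $f$ with an approximate index in $I$. Thus $\Stat(\{0\})$ asks for an SOSP, and every SOSP solves $\Stat(I)$. The problem \emph{reduces to TFNP} (or PLS) if instances can be mapped in polynomial time to instances of one problem in that class, so that for a valid instance every solution of its image yields a solution in polynomial time.

Under Assumption~\ref{as:f}, the level sets are bounded and $f$ has a global minimizer in the open unit ball. Consequently,
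\begin{equation}\label{eq:gradbound}
\|\nabla f(x)\|\le1+\|x\|.
\end{equation}
For $\theta\le1/72$, the OFF-RN2CM method of~\cite{Zhu}, with $\eps_g=\eps/16$, $\hat\mu=1$ and the eigenvalue accuracy assumed there, solves every valid instance in $\mathcal O(\eps^{-3/2})$ iterations. This bound is exponential in $\log(1/\eps)$, and it holds on both sides of the thresholds~\eqref{eq:crit}.

Let $\B=\{x:\|x\|\le2\}$ and $X_\eta=\eta\Z^n\cap\B$. Rounding to $X_\eta$ means rounding each coordinate toward zero. The letter $C$ denotes constants that depend only on $n$ and $q$. A vector $g$ and a symmetric matrix $Q$ \emph{pass the test} if
\begin{equation}\label{eq:test}
\|g\|\le\eps/2\quad\text{and}\quad Q\succeq-\tfrac12\sqrt\eps\,I_n .
\end{equation}
When they fail it, Algorithm~\ref{alg:dir} selects a direction in polynomial time.

\begin{algorithm}[ht]
\caption{Direction rule.}\label{alg:dir}
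\begin{algorithmic}[1]
\Require $x\in\B$ and a pair $(g,Q)$ that fails~\eqref{eq:test}.
\If{$\|x\|\ge1$}
\State $v\gets-x$;
\ElsIf{$\|g\|>\eps/2$}
\State $v\gets-g$;
\Else
\State Use symmetric elimination to find $v$ with $\ip{v}{Qv}<-\frac12\sqrt\eps\|v\|^2$ and $\ip gv\le0$;
\EndIf
\State \Return a positive rational multiple of $v$ with norm in $[\frac12,1]$.
\end{algorithmic}
\end{algorithm}

The returned direction satisfies $x+tv\in\B$ for $0\le t\le1$, whether or not the instance is valid.

\subsection{Fixed dimension}

We first replace an inexact routine by a smooth function that can be evaluated exactly, using a standard quasi-interpolant. Fix a $C^3$ piecewise polynomial $\rho$ with rational coefficients and breakpoints, supported in $[-1,1]$, such that $\sum_{j\in\Z}\rho(t-j)=1$. Let $1\le m\le q$ and let $h\in(0,1]$ be rational. For data $v$ on $h\Z^n$, let $P_z$ be the tensor-product Lagrange interpolant of $v$ on the nodes $h(z+\{0,\dots,m\}^n)$. Set
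\[
\mathcal Iv(x)=\sum_{z\in\Z^n}P_z(x)\prod_{i=1}^n\rho(x_i/h-z_i).
\]
At a rational point, $\mathcal Iv$ and its derivatives up to order three are computed exactly from a bounded number of data values.

\begin{lemma}\label{lem:interp}
For $0\le j\le3$,
\begin{equation}\label{eq:stable}
\|\nabla^j\mathcal Iv(x)\|\le Ch^{-j}\max\{|v(y)|:y\in h\Z^n,\ \|y-x\|_\infty\le(m+1)h\}.
\end{equation}
If $\nabla^mu$ is $1$-Lipschitz, $|v-u|\le h^{m+1}$ at these nodes, and $T$ is the Taylor polynomial of $u$ at $x$ of degree $m$, then
\[
\|\nabla^j\mathcal Iv(x)-\nabla^jT(x)\|\le Ch^{m+1-j}.
\]
\end{lemma}
\begin{proof}
For $h=1$, the derivatives of $\mathcal Iv$ at $x$ are linear combinations of the indicated data with bounded coefficients. Rescaling gives~\eqref{eq:stable}. The operator $\mathcal I$ is linear and reproduces polynomials of degree at most $m$, so $\mathcal Iv-T=\mathcal I(v-T)$. By Taylor's theorem, $|v-T|\le Ch^{m+1}$ at the nodes in~\eqref{eq:stable}. The second claim follows.
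\end{proof}

The interpolant of an inexact gradient need not be a gradient. The next lemma shows that a small curl is enough for the existence of an approximate second-order point.

\begin{lemma}\label{lem:curl}
Let $L\ge1$ and $\gamma=1/(100L)$. Suppose that a $C^2$ vector field $G$ satisfies
\[
\|DG-DG^\top\|\le\gamma\eps\ \text{ and }\ \|D^2G\|\le L\ \text{ on }\B,\qquad
\ip{G(x)}{x}\ge\tfrac14\eps\|x\|\ \text{ for }1\le\|x\|\le2 .
\]
Then some $x^*$ with $\|x^*\|<1$ satisfies $\|G(x^*)\|\le\gamma\eps$ and $\ip{v}{DG(x^*)v}\ge-\frac14\sqrt\eps$ for all unit vectors $v$.
\end{lemma}
\begin{proof}
Let $\varphi(x)=\int_0^1\ip{G(tx)}{x}\,dt$, as in the Poincar\'e lemma. Since $G(x)=\int_0^1\frac{d}{dt}[tG(tx)]\,dt$,
\[
\nabla\varphi(x)-G(x)=\int_0^1t\,\bigl(DG(tx)^\top-DG(tx)\bigr)x\,dt .
\]
Hence $\|\nabla\varphi-G\|\le\gamma\eps$ on $\B$, and $\ip{\nabla\varphi(x)}{x}>0$ for $1\le\|x\|\le2$. A minimizer $x^*$ of $\varphi$ over $\B$ therefore has $\|x^*\|<1$ and $\nabla\varphi(x^*)=0$. In particular, $\|G(x^*)\|\le\gamma\eps$.

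Suppose that a unit vector $v$ violates the curvature claim, and put $\tau=\sqrt\eps/(2L)$. Then
\[
\varphi(x^*+\tau v)-\varphi(x^*)\le\int_0^\tau\Bigl(2\gamma\eps-\frac{t\sqrt\eps}{4}+\frac{Lt^2}{2}\Bigr)dt
=\tau\eps\Bigl(2\gamma-\frac1{48L}\Bigr)<0 ,
\]
which contradicts the choice of $x^*$.
\end{proof}

\begin{theorem}\label{th:upper}
For fixed $n$ and $q$ there is $\theta_0>0$ such that the following statements hold for $\theta\le\theta_0$.
\begin{itemize}
\item[(a)] If $F$ is given and $r\ge r_*$, then $\Stat(I)$ reduces to PLS.
\item[(b)] If $p\ge p_*$, then $\Stat(I)$ reduces to TFNP.
\item[(c)] If $I$ contains every even number in $\{0,\dots,n\}$, then $\Stat(I)$ reduces to TFNP.
\item[(d)] $\Stat(I)$ can be solved in polynomial time with an NP oracle.
\end{itemize}
Statements (b)--(d) use only the routine $g$.
\end{theorem}
\begin{proof}
We take $\theta_0$ rational. In each part we specify a degree $m$ and an error bound $\delta$, and let $h$ be the smallest power of two with $h^{m+1}\ge\delta$. For small $\theta_0$, all nodes needed on $\B$ have norm at most $3$.

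(a) Let $m=q$, $\delta=\theta_0\eps^{r_*}$ and $\hat f=\mathcal IF$. Then $h^q\le C\theta_0^{1/3}\eps$ and $h^{q-1}\le C\theta_0^{1/3}\sqrt\eps$. For small $\theta_0$, Lemma~\ref{lem:interp} gives, on a valid instance,
\[
\|\nabla\hat f-\nabla f\|\le\eps/2,\qquad\|\nabla^2\hat f-\nabla^2f\|\le\sqrt\eps/2,\qquad\|\nabla^2\hat f\|,\ \|\nabla^3\hat f\|\le L,
\]
where $L=L(n,q)$ is a positive integer. Any point at which $(\nabla\hat f,\nabla^2\hat f)$ passes the test is thus an SOSP of $f$.

At any other $x\in\B$, apply Algorithm~\ref{alg:dir} to this pair and take the step $\tau v$ with $\tau=\eps/(4L)$. In the first two branches $\ip{\nabla\hat f(x)}{v}\le-\eps/4$, so $\hat f$ decreases by at least $\eps\tau/4-L\tau^2/2=\eps\tau/8$. In the third it decreases by at least $\sqrt\eps\tau^2/16-L\tau^3/6\ge\sqrt\eps\tau^2/48$. Both amounts are at least $\nu=\eps\tau^2/48$. Since $\|\nabla\hat f\|\le4$ on $\B$, rounding to $X_\eta$ with $\eta=\nu/(8n)$ loses at most $\nu/2$. We obtain a PLS instance on $X_\eta$ with the integer merit function $\lfloor2\hat f/\nu\rfloor$, in which a point that passes the test is its own successor. On a valid instance, all its local optima pass the test.

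(b) Let $m=q-1$, $\delta=\theta_0\eps^{p_*}$ and $G=\mathcal Ig$, taken componentwise. Then $h^q\le h^{q-1}\le C\theta_0^{1/2}\eps$. On a valid instance, Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:Gb}
\|G-\nabla f\|+\|DG-\nabla^2f\|_F\le C\theta_0^{1/2}\eps,\qquad\|D^2G\|_F\le L/2 .
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm and $L=L(n,q)$ is a positive integer. Put $\gamma=1/(100L)$. Consider the problem of finding $x\in X_\eta$ at which either $(G,\frac12(DG+DG^\top))$ passes the test, or one of the following violations occurs:
\begin{gather}
\|DG(x)-DG(x)^\top\|_F>\gamma\eps/2\quad\text{or}\quad\|D^2G(x)\|_F>L/2;\label{eq:v1}\\
\|x\|\ge1\quad\text{and}\quad\ip{G(x)}{x}<\eps\|x\|/2.\label{eq:v2}
\end{gather}
These conditions can be checked in polynomial time.

We claim that the problem is total for a suitable $\eta$. On \emph{any} instance, the data at the nodes have polynomial bit length. By~\eqref{eq:stable}, $G$ and its derivatives up to order three are bounded on $\B$ by a computable number $2^{\mathrm{poly}}$. We can therefore choose $\eta=2^{-\mathrm{poly}}$ so that all quantities in the tests vary by less than any prescribed tolerance $2^{-\mathrm{poly}}$ over distances $\mathcal O(\eta)$. Every point of $\B$, or of the shell $1\le\|x\|\le2$, is within $\mathcal O(\eta)$ of a grid point of the same set. If no grid point is a violation, the hypotheses of Lemma~\ref{lem:curl} hold, because each leaves a margin of a factor two. A grid point next to $x^*$ then passes the test. This proves the claim.

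For small $\theta_0$, \eqref{eq:Gb} shows that a valid instance has no violations and that every point passing the test is an SOSP.

(c) Let $m=1$, $\delta=\theta_0\eps$ and $G=\mathcal Ig$. For small $\theta_0$, a valid instance satisfies
\begin{equation}\label{eq:Gc}
\|G-\nabla f\|\le\eps/4,\qquad\|DG-\nabla^2f\|\le\sqrt\eps/4 .
\end{equation}
Consider the problem of finding $x\in X_\eta$ that satisfies either~\eqref{eq:v2} or
\begin{equation}\label{eq:det}
\|G(x)\|\le\eps/2\quad\text{and}\quad\det DG(x)\ge-(\sqrt\eps/2)^n .
\end{equation}
Choose $\eta$ as in (b). If no grid point satisfies~\eqref{eq:v2}, then $G$ points outward on $\partial\B$. By the Poincar\'e--Hopf theorem~\cite{Milnor}, if all zeros of such a field in $\B$ are nondegenerate, the signs of $\det DG$ at the zeros sum to one. Hence $G$ has a zero with $\det DG\ge0$, and a nearby grid point satisfies~\eqref{eq:det}. The problem is therefore total.

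On a valid instance, \eqref{eq:v2} cannot occur, and a point satisfying~\eqref{eq:det} is an FOSP. If $\nabla^2f(x)$ has an eigenvalue in $[-\sqrt\eps,\sqrt\eps]$, then $x$ has two consecutive approximate indices, one of which is even. Otherwise, by~\eqref{eq:Gc}, every matrix on the segment from $\nabla^2f(x)$ to $DG(x)$ has all singular values greater than $\sqrt\eps/2$. The determinant then has constant sign and absolute value greater than $(\sqrt\eps/2)^n$ along the segment. By~\eqref{eq:det} it is positive, so the index is even.

(d) Take $G$ as in (c). By~\eqref{eq:Gc}, the pair $(G,\frac12(DG+DG^\top))$ passes the test at a grid point next to a global minimizer of $f$, and it passes only at SOSPs. An NP oracle finds a passing grid point bit by bit.
\end{proof}

\subsection{Arbitrary dimension}

The interpolant above has a cost exponential in $n$. For $q=2$, the Hessian routine allows us to avoid it.

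\begin{theorem}\label{th:free}
Let $q=2$, $p\ge2$ and $\theta\le2^{-28}$. Then the OFF problem of finding an SOSP reduces to TFNP even when $n$ is part of the input.
\end{theorem}
\begin{proof}
Put $h=2^{-14}\eps$ and $\eta=h^3/(6n)$, so that the gradient error is at most $h^2$. Define
\[
\omega(y,z)=\tfrac12\ip{g(y)+g(z)}{z-y},\qquad\Phi(x)=\sum_{j=1}^{1/h}\omega\bigl((j-1)hx,\,jhx\bigr).
\]
The function $\Phi$ is used only in the analysis. On a valid instance, the error bound for the trapezoidal rule gives
\begin{equation}\label{eq:trap}
|\omega(y,z)-f(z)+f(y)|\le\tfrac1{12}(2h)^3+2h^3\le3h^3\qquad\text{if }\|z-y\|\le2h .
\end{equation}

Suppose that $(g(x),Q(x))$ fails the test at $x\in X_\eta$, and let $v$ be the output of Algorithm~\ref{alg:dir}. Set $\tau=\eps/8$ in the first two branches and $\tau=\sqrt\eps/8$ in the third. Then $K=\tau/h$ is an even integer. For $0\le i\le K$, let $x^i$ be $x+ihv$ rounded to $X_\eta$.

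On a valid instance and for $0\le t\le\tau$, the slope $\ip{\nabla f(x+tv)}{v}$ is at most $h^2-\eps/4+t\le h^2-\eps/8$ in the first two branches. In the third it is at most
\[
h^2-\tfrac14(\tfrac12-\theta)\sqrt\eps\,t+\tfrac12t^2\le h^2-\tfrac1{20}\sqrt\eps\,t .
\]
By~\eqref{eq:gradbound}, each rounding changes $f$ by at most $h^3/2$. Together with~\eqref{eq:trap}, this yields
\begin{equation}\label{eq:c1}
\omega(x^i,x^{i+1})\le5h^3-\frac{\eps h}{320}\,\mathbf 1_{\{i\ge K/2\}},\qquad0\le i<K .
\end{equation}
Let $\Gamma_{ij}$ be the sum of $\omega$ around the quadrilateral with vertices $(j-1)hx^i$, $jhx^i$, $jhx^{i+1}$ and $(j-1)hx^{i+1}$, in this order. Its sides have length at most $2h$, so~\eqref{eq:trap} also gives
\begin{equation}\label{eq:c2}
|\Gamma_{ij}|\le12h^3,\qquad0\le i<K,\quad1\le j\le1/h .
\end{equation}

Consider the problem of finding either $x\in X_\eta$ that passes the test, or a triple $(x,i,j)$ for which~\eqref{eq:c1} or~\eqref{eq:c2} fails. Solutions can be checked in polynomial time. On a valid instance they are all of the first kind and are SOSPs.

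To prove totality, let $x$ minimize $\Phi$ over $X_\eta$. Suppose that $x$ fails the test and satisfies all of~\eqref{eq:c1} and~\eqref{eq:c2}. Since $\omega$ is antisymmetric, $\sum_j\Gamma_{ij}=\Phi(x^i)+\omega(x^i,x^{i+1})-\Phi(x^{i+1})$. Summing over $i$ gives
\[
\Phi(x^K)-\Phi(x)\le K\Bigl(5h^3+12h^2-\frac{\eps h}{640}\Bigr)\le Kh\Bigl(17h-\frac\eps{640}\Bigr)<0,
\]
a contradiction.
\end{proof}

\section{NP-hardness below the thresholds}\label{sec:hard}

The hard instances start from a function whose minimizers form a sphere. We add a rotation of size $\eps$ to its gradient, which removes all zeros on that sphere. The resulting field is not a gradient. However, it agrees with a true gradient, up to the permitted error, outside a thin set whose position encodes a satisfying assignment. Every solution must lie in that set.

\subsection{Hiding a vector field in a gradient}

Fix a bounded Lipschitz map $s:\R^n\to\R^n$ and a function $B\in C^{q+1}(\R)$ whose derivatives of orders $1,\dots,q+1$ are bounded. Both are piecewise polynomial with rational data. We will use two specific choices, and constants $C$ may depend on them, but not on the integers $M$ and $d$ below. The field to be hidden is
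\[
V(x)=\bigl(s_i(x)B'(x_i)\bigr)_{i=1}^n .
\]
For integers $M\ge2$ and $d\ge1$, put
\[
b=M+1,\qquad j_0=(q-1)d,\qquad j_1=qd,\qquad N=q(q-1)d+q+3,
\]
and let $\eps$ be the largest power of $1/4$ not exceeding $b^{-N}$. Since $b^{-N}<4\eps$ and $q\ge2$,
\begin{equation}\label{eq:scales}
b^{-j_0}\le4b^5\eps^{r_*-1},\qquad b^{-j_1}\le4b^5\eps^{p_*-1}.
\end{equation}
For $a\in\{0,\dots,M-1\}$, define the closed set
\[
S_a=\Bigl\{x:\ \dist\Bigl(b^jx_i-\frac aM,\Z\Bigr)\le\frac1{4M}\ \text{ for some }1\le i\le n,\ j_0\le j\le j_1\Bigr\}.
\]
For given $x$, $i$ and $j$, at most one $a$ satisfies this inequality, namely the integer nearest to $Mb^jx_i$, reduced modulo $M$. Thus $x$ lies in at most $n(d+1)$ of the sets $S_a$, and these can be listed in polynomial time.

The construction in the next lemma uses cut-off affine pieces on successively finer grids. That idea comes from Alberti's Lusin-type theorem for gradients~\cite{Alberti}; see also~\cite{Balogh}. Here we also control the higher derivatives and choose the grids so that the exceptional set reveals $a$ at every scale.

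\begin{lemma}\label{lem:hide}
For each $a$ there is $w_a\in C^{q+1}(\R^n)$ with the following properties.
\begin{itemize}
\item[(a)] Given $a$ and a rational point $x$, the gradient and Hessian of $w_a$ at $x$ can be computed exactly in time polynomial in $d$, $\log M$ and the size of $x$.
\item[(b)] $|w_a|\le Cb^5\eps^{r_*}$, and $\|\nabla^mw_a\|\le C/b$ for $1\le m\le q+1$.
\item[(c)] For each $x\notin S_a$ there is a point $c$ with $\|c-x\|_\infty\le b^{-j_1}$ such that
\[
\nabla w_a(x)=\eps\bigl(s_i(c)B'(x_i)\bigr)_i,\qquad\nabla^2w_a(x)=\eps\diag\bigl(s_i(c)B''(x_i)\bigr)_i .
\]
In particular, $\|\nabla w_a(x)-\eps V(x)\|\le Cb^5\eps^{p_*}$.
\end{itemize}
\end{lemma}
\begin{proof}
The hyperplanes $x_i\in a/M+b^{-j}\Z$ divide $\R^n$ into cubes, which we call cells of level $j$. Each lies in one cell of level $j-1$. Because $b\equiv1\pmod M$, the same hyperplanes are described by $b^jx_i-a/M\in\Z$. Let $c_j(x)$ be the center of the level-$j$ cell containing $x$.

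Fix a rational piecewise polynomial $\zeta\in C^{q+1}(\R)$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
\[
\chi_j(x)=\prod_{i=1}^n\zeta\bigl(4M\dist(b^jx_i-a/M,\Z)\bigr).
\]
Each factor is constant near the points where the distance is not smooth. Hence $\chi_j\in C^{q+1}$ and $\|\nabla^m\chi_j\|\le Cb^{(j+1)m}$ for $0\le m\le q+1$. Moreover, $\chi_j$ vanishes near the boundaries of the level-$j$ cells, and it equals one outside $S_a$ for $j_0\le j\le j_1$.

Set $\Delta_{j_0}=s(c_{j_0})$ and $\Delta_j=s(c_j)-s(c_{j-1})$ for $j>j_0$. Since the grids are nested, $\Delta_j$ is constant on each level-$j$ cell. We have $\|\Delta_j\|\le C$ for all $j$, and $\|\Delta_j\|\le Cb^{1-j}$ for $j>j_0$. Let
\[
w_a=\eps\sum_{j=j_0}^{j_1}\chi_jA_j,\qquad A_j(x)=\sum_{i=1}^n\Delta_{j,i}(x)\bigl(B(x_i)-B(c_{j,i}(x))\bigr).
\]
Each product $\chi_jA_j$, extended by zero on the cell boundaries, is of class $C^{q+1}$. The formula has $d+1$ explicit terms, which proves (a).

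Inside a cell, $|A_j|\le C\|\Delta_j\|b^{-j}$ and $\|\nabla^mA_j\|\le C\|\Delta_j\|$ for $1\le m\le q+1$. The Leibniz rule gives
\[
\|\nabla^m(\chi_jA_j)\|\le C\|\Delta_j\|\,b^{-j}b^{(j+1)m},\qquad0\le m\le q+1 .
\]
For $m=0$, summing over $j$ and using~\eqref{eq:scales} gives $|w_a|\le C\eps b^{-j_0}\le Cb^5\eps^{r_*}$. For $m\ge1$ the bound is largest at $m=q+1$, so
\[
\|\nabla^mw_a\|\le C\eps\Bigl(b^{qj_0+q+1}+\sum_{j=j_0+1}^{j_1}b^{(q-1)j+q+2}\Bigr)\le C\eps b^{N-1}\le C/b .
\]
This proves (b).

Near a point $x\notin S_a$, all $\chi_j$ equal one and all $c_j$ are constant. The sum of the $\Delta_j$ telescopes to $s(c_{j_1}(x))$, which gives the formulas in (c) with $c=c_{j_1}(x)$. The last estimate follows from the Lipschitz continuity of $s$ and~\eqref{eq:scales}.
\end{proof}

\subsection{Absolute errors}

Our reductions have the following form. From a Boolean formula $\phi$ we construct, in polynomial time, a list of instances and a decoder. If $\phi$ is satisfiable, some listed instance is valid and \emph{every} solution of it decodes to a satisfying assignment. We then call the problem \emph{NP-hard}. If the construction is randomized and this property holds with probability at least $2/3$, we call it \emph{NP-hard under randomized reductions}. Decoded assignments can be checked, so answers to the other instances do no harm.

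\begin{theorem}\label{th:hard}
Fix $n\ge2$, $q\ge2$, $\theta\in(0,1]$, $r<r_*$ and $1\le p<p_*$. Suppose that some even number $k\in\{2,\dots,n\}$ is not in $I$. Then $\Stat(I)$ is NP-hard under randomized reductions, even when restricted to instances with $Q=\nabla^2f$. If $p=1$, it is NP-hard without randomization. Both statements also hold in the OFF setting.
\end{theorem}
\begin{proof}
\emph{The fixed part of the objective.} Write $x=(y,z)\in\R^k\times\R^{n-k}$. Fix a rational piecewise polynomial $u\in C^{q+1}(\R)$ such that $u'$ is nondecreasing, equals $-1$ on $(-\infty,\frac1{16}]$, equals $1$ on $[\frac14,\infty)$, and vanishes only at $\frac4{25}$. Let
\[
U(x)=\kappa\bigl(u(\|y\|^2)+\|z\|^2\bigr).
\]
This function is quadratic for $\|y\|\ge\frac12$. We can thus choose a rational $\kappa=\kappa(n,q)>0$ with $\|\nabla^mU\|\le\frac12$ for $2\le m\le q+1$. Since $tu'(t)\ge t-\frac12$ for $t\ge0$,
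\begin{equation}\label{eq:Uout}
\ip{\nabla U(x)}{x}\ge2\kappa(\|x\|^2-\tfrac12)\ge\kappa\|x\|^2\qquad\text{if }\|x\|\ge1 .
\end{equation}
We also have
\begin{equation}\label{eq:Uhess}
\nabla^2U(x)=2\kappa\diag(-I_k,I_{n-k})\qquad\text{if }\|y\|\le\tfrac14 .
\end{equation}
Because $k$ is even, we can define $Jy=(-y_2,y_1,\dots,-y_k,y_{k-1})$. Let $\pi$ be the projection onto $[-1,1]^k$. We use Lemma~\ref{lem:hide} with $B(t)=t$ and $s(x)=(8J\pi(y),0)$. In the unit ball, $V(x)=(8Jy,0)$ is orthogonal to $\nabla U(x)$.

\emph{Parameters.} Fix $d$ with $d\min\{r_*-r,\,p_*-p\}\ge6$. As $\eps\le b^{-d}$,
\begin{equation}\label{eq:slack}
b^5\eps^{r_*}\le\eps^r/b,\qquad b^5\eps^{p_*}\le\eps^p/b .
\end{equation}
Consider a Boolean circuit with $\ell$ inputs. Put $M=2^\ell$, let $\mathcal A\subseteq\{0,\dots,M-1\}$ be its set of satisfying assignments, and let $K=|\mathcal A|$. Then $\log(1/\eps)=\mathcal O(\ell)$. By adding dummy variables to the original formula, we may assume that $b$ exceeds any constant required below.

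\emph{The instance.} For a rational guess $\hat K\ge1$ of $K$, define $\mathcal A(x)=\{a\in\mathcal A:x\in S_a\}$ and
\begin{align*}
f&=U+\frac1{\hat K}\sum_{a\in\mathcal A}w_a,&
g(x)&=\nabla U(x)+\eps V(x)+\frac1{\hat K}\sum_{a\in\mathcal A(x)}\bigl(\nabla w_a(x)-\eps V(x)\bigr),\\
F&=U,&
Q(x)&=\nabla^2U(x)+\frac1{\hat K}\sum_{a\in\mathcal A(x)}\nabla^2w_a(x).
\end{align*}
The set $\mathcal A(x)$ is found by evaluating the circuit on at most $n(d+1)$ candidates. Hence $F$, $g$ and $Q$ run in polynomial time.

\emph{Validity.} Suppose that
\begin{equation}\label{eq:guess}
1\le K/\hat K\le2\qquad\text{and}\qquad(K/\hat K-1)\sup\|V\|\le\tfrac12\theta\eps^{p-1}.
\end{equation}
By Lemma~\ref{lem:hide}(b), $\|\nabla^m(f-U)\|\le C/b$ for $1\le m\le q+1$. For large $b$ this gives $\|\nabla^mf\|\le1$ for $2\le m\le q+1$. With~\eqref{eq:Uout}, it also gives
\begin{equation}\label{eq:fout}
\ip{\nabla f(x)}{x}\ge\tfrac\kappa2\|x\|^2>\eps\|x\|\qquad\text{if }\|x\|\ge1 .
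\end{equation}
Thus Assumption~\ref{as:f} holds. Next, $|F-f|\le C\eps^r/b\le\theta\eps^r$ by~\eqref{eq:slack}. Since $B''=0$, Lemma~\ref{lem:hide}(c) shows that $Q=\nabla^2f$. Finally,
\[
\nabla f(x)-g(x)=\Bigl(\frac K{\hat K}-1\Bigr)\eps V(x)+\frac1{\hat K}\sum_{a\in\mathcal A\setminus\mathcal A(x)}\bigl(\nabla w_a(x)-\eps V(x)\bigr).
\]
By~\eqref{eq:guess}, Lemma~\ref{lem:hide}(c) and~\eqref{eq:slack}, its norm is at most $\frac12\theta\eps^p+C\eps^p/b\le\theta\eps^p$. Thus Assumption~\ref{as:err} holds.

\emph{Decoding.} Assume~\eqref{eq:guess} and let $x$ be a solution. By~\eqref{eq:fout}, $\|x\|<1$. Suppose that $\mathcal A(x)$ is empty. Then $g(x)=\nabla U(x)+\eps V(x)$, and orthogonality gives
\[
8\eps\|y\|\le\|g(x)\|\le\|\nabla f(x)\|+\eps\le2\eps .
\]
So $\|y\|\le\frac14$, and $\nabla^2f(x)=\nabla^2U(x)$ is given by~\eqref{eq:Uhess}. For large $b$ we have $2\kappa>\sqrt\eps$, so the only approximate index of $x$ is $k\notin I$. This is a contradiction. Hence $\mathcal A(x)$ contains a satisfying assignment, which we can compute from $x$.

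\emph{Choosing $\hat K$.} If $p=1$, fix a rational $\lambda\in(0,1]$ with $\lambda\sup\|V\|\le\theta/2$. Use the formula $\phi$ itself as the circuit, and list the instances for all $\hat K=(1+\lambda)^i\le M$, $i\ge0$. There are $\mathcal O(\ell)$ of them. If $K\ge1$, one has $1\le K/\hat K\le1+\lambda$, which implies~\eqref{eq:guess}.

For general $p$, we use the Valiant--Vazirani theorem~\cite{VV}. Adding random parity constraints to a satisfiable formula in $\ell$ variables leaves exactly one satisfying assignment with probability $\Omega(1/\ell)$. Draw $\mathcal O(\ell)$ such circuits independently and use $\hat K=1$ for each. With probability at least $2/3$, one has $K=1$ and satisfies~\eqref{eq:guess}.

Discarding $F$ gives the OFF statements.
\end{proof}

\begin{corollary}\label{cor:dich}
Fix $n\ge1$, $q\ge2$, $I\ni0$, $r\ge0$, $p\ge1$ and $0<\theta\le\theta_0(n,q)$. Unless the polynomial hierarchy collapses, $\Stat(I)$ reduces to TFNP if and only if at least one of the following holds:
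\begin{itemize}
\item[(i)] $F$ is given and $r\ge(q+1)/q$;
\item[(ii)] $p\ge q/(q-1)$;
\item[(iii)] $I$ contains every even number in $\{0,\dots,n\}$.
\end{itemize}
If none holds and $p=1$, then $\Stat(I)$ is solvable in polynomial time if and only if $\mathrm P=\mathrm{NP}$, and a reduction to TFNP implies $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}
\begin{proof}
Each condition is sufficient by Theorem~\ref{th:upper}. If none holds, Theorem~\ref{th:hard} applies. Suppose that $\Stat(I)$ nevertheless reduces to a problem $R$ in TFNP. We describe an Arthur--Merlin protocol for the unsatisfiability of $\phi$.

Arthur draws the list of instances and maps each to an instance of $R$. Merlin sends a solution to each image, which is possible because $R$ is total. Arthur verifies the solutions, maps them back, and accepts if none decodes to an assignment satisfying $\phi$. If $\phi$ is unsatisfiable, Merlin can always make him accept. If $\phi$ is satisfiable, he rejects with probability at least $2/3$, whatever Merlin sends. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, and this inclusion collapses the polynomial hierarchy to its second level~\cite{BHZ}.

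For $p=1$ the list is deterministic, so the protocol gives $\mathrm{coNP}\subseteq\mathrm{NP}$. The statement about polynomial time follows from Theorems~\ref{th:upper}(d) and~\ref{th:hard}.
\end{proof}

\begin{remark}
Three consequences of the construction are worth recording.
\begin{itemize}
\item[(a)] Take $I=\{0,\dots,n-1\}$ and suppose that (i) and (ii) fail. The task is only to find an FOSP with $\lambda_{\max}(\nabla^2f(x))\ge-\sqrt\eps$, that is, to avoid a strict local maximum. It is NP-hard under randomized reductions for even $n$, and it reduces to TFNP for odd $n$ and small $\theta$.
\item[(b)] The constants in Lemma~\ref{lem:hide} do not depend on $d$. Taking $d$ to be a large fixed power of $\ell$ shows that randomized hardness persists for errors $\Lambda\eps^{r_*}$ and $\Lambda\eps^{p_*}$, where $\Lambda=\exp((\log\frac1\eps)^\alpha)$ and $\alpha\in(0,1)$ is arbitrary.
\item[(c)] The obstruction is unconditional for oracles. Consider the routines built from $\mathcal A=\emptyset$. Any set of fewer than $M/(n(d+1))$ points misses some $S_a$. The valid instance with $\mathcal A=\{a\}$ gives the same answers at these points, and none of them solves it. For fixed $d$, exhibiting either a solution or an inconsistency in these routines therefore takes $\eps^{-\Omega(1)}$ points. In the proofs of Theorems~\ref{th:upper} and~\ref{th:free}, a bounded number suffices.
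\end{itemize}
\end{remark}

\subsection{Relative errors}

The first-order method in~\cite{Zhu} uses a relative gradient error, so its accuracy improves near stationary points. The next theorem shows that this does not remove the hardness of the second-order problem.

\begin{theorem}\label{th:rel}
Fix $n\ge2$, $q\ge2$, $\theta\in(0,1]$, $r<r_*$ and $1\le p<p_*$, and suppose that $2\notin I$. There is $c_0=c_0(n,q)>0$ such that $\Stat(I)$ is NP-hard under randomized reductions, with or without $F$, on instances for which
\[
\max\bigl\{\|g(x)-\nabla f(x)\|,\ \|Q(x)-\nabla^2f(x)\|\bigr\}\le\theta\eps^p\min\{1,\|\nabla f(x)\|\}
\]
and both $g(x)$ and $Q(x)$ are exact whenever $\|\nabla f(x)\|\le c_0$.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{th:hard} with $k=2$ and $\hat K=1$, using a different field. As there, it suffices to treat the case $\mathcal A=\{a\}$. Let $\psi$ be the odd piecewise linear function that is $0$ on $[0,0.1]$, is $4$ on $[0.2,\infty)$, and is linear in between. Choose $B$ so that $B'\ge0$, $B'=1$ on $[-0.3,0.3]$, and $B'=0$ outside $[-0.32,0.32]$. Put
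\[
s(x)=(-\psi(x_2),\psi(x_1),0,\dots,0),\qquad f=U+w_a,\qquad F=U .
\]
If $x\in S_a$, the routines recover $a$ and return the exact derivatives. Otherwise they return
\[
g(x)=\nabla U(x)+\eps V(x),\qquad Q(x)=\nabla^2U(x)+\eps\diag\bigl(s_i(x)B''(x_i)\bigr)_i .
\]
Assumption~\ref{as:f} and the bound on $|F-f|$ hold as before. By Lemma~\ref{lem:hide}(c), \eqref{eq:scales} and~\eqref{eq:slack}, both derivative errors are at most $C\eps^p/b$.

Let $\mathcal N_0=\{x:\|y\|\le0.05\}$ and $\mathcal N_1=\{x:0.39\le\|y\|\le0.41\}$. We have $\|\nabla U(x)\|\ge2\kappa|u'(\|y\|^2)|\,\|y\|$, and the right side vanishes only at $\|y\|=0$ and $\|y\|=0.4$. Hence $\|\nabla U\|\ge2c_0$ outside $\mathcal N_0\cup\mathcal N_1$ for some $c_0\in(0,1]$. For large $b$ it follows that $\|\nabla f\|>c_0>\eps$ there.

We claim that the errors vanish on $\mathcal N_0\cup\mathcal N_1$. Let $x\notin S_a$ and let $c$ be the point in Lemma~\ref{lem:hide}(c). For large $b$, $\|c-x\|_\infty\le0.01$. On $\mathcal N_0$ we have $s(c)=s(x)=0$. On $\mathcal N_1$, the factors $B'(x_1)$ and $B''(x_1)$ vanish unless $|x_1|\le0.32$. In that case
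\[
|x_2|\ge\sqrt{0.39^2-0.32^2}>0.22,
\]
so $\psi(c_2)=\psi(x_2)$. The same holds with the two coordinates exchanged. This proves the claim. Taking $b$ so large that $C/b\le\theta c_0$ gives all the stated error bounds.

Finally, let $x$ be a solution, so that $x\in\mathcal N_0\cup\mathcal N_1$. Suppose that $x\notin S_a$. If $x\in\mathcal N_0$, then $\nabla^2f(x)$ is given by~\eqref{eq:Uhess}, and its only approximate index is $2\notin I$. If $x\in\mathcal N_1$, one of $|x_1|,|x_2|$ is at most $0.41/\sqrt2<0.3$ and the other exceeds $0.22$. Therefore
\[
\ip{\nabla f(x)}{(Jy,0)}=\eps\bigl(x_2\psi(x_2)B'(x_1)+x_1\psi(x_1)B'(x_2)\bigr)\ge0.88\eps>\eps\|Jy\|,
\]
and $x$ is not an FOSP. Both cases are impossible. Hence $x\in S_a$, and $x$ reveals $a$.
\end{proof}

\begin{remark}
The exponent $p_*$ is also the threshold for relative errors. The proof of Theorem~\ref{th:upper}(b) evaluates $g$ only at points of norm at most $3$, where $\|\nabla f\|\le4$ by~\eqref{eq:gradbound}. It therefore applies whenever $\|g-\nabla f\|\le\frac14\theta_0\eps^{p_*}\|\nabla f\|$.
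\end{remark}

\section{Conclusions}\label{sec:con}

The accuracy conditions under which OFF Newton-type methods keep their $\mathcal O(\eps^{-3/2})$ bound make second-order stationarity NP-hard in two variables, when time is measured in $\log(1/\eps)$ and the size of the routines. Under Assumptions~\ref{as:f} and~\ref{as:err}, in fixed dimension and with a small error constant, there are exactly three ways to return to TFNP unless the polynomial hierarchy collapses. One can supply values with error of order $\eps^{(q+1)/q}$, supply gradients with error of order $\eps^{q/(q-1)}$, or accept every even Morse index. Our reduction is randomized for $1<p<p_*$, and we do not know whether it can be made deterministic in that range.

\end{document}
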